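\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nr}[1]{\|#1\|_{L^r}}

\title{Contraction in orthant-monotonic norms\\
and a sharp diffusion threshold on convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aminzare and Sontag showed that contraction in a diagonally weighted $L^p$
norm survives diagonal diffusion. For Lipschitz reaction terms, we extend
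their estimate to all orthant-monotonic norms, with an explicit loss of rate
that vanishes for their norms. On smooth bounded convex domains in $\R^m$ the
loss is controlled by $\gamma_m\log\kappa$, where $\kappa$ is the ratio of the
extreme diffusion coefficients and $\gamma_m=(m/2e)^{m/2}/\Gamma(m/2)$. This
constant is the best possible when the norm and the number of species are
unrestricted. The result is applied to a model of protein complex assembly.
\end{abstract}

\section{Introduction}

This paper concerns systems
\[
u_t\;=\;F(u)+D\Delta u
\]
of $n$ species that react and diffuse in a smooth bounded domain
$\Omega\subset\R^m$ with no flux through its boundary, and the corresponding
networks of compartments. The reaction term $F$ is Lipschitz. Unless stated
otherwise, $D=\diag(d_1,\dots,d_n)$ with $d_i>0$. We write $\nu$ for the
number of distinct values among the $d_i$, and
$\kappa=\max_i d_i/\min_i d_i$.

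Turing \cite{Turing} discovered that unequal diffusion can destabilize a
stable reaction. Molecules of comparable size diffuse at comparable rates, so
it matters in applications how large $\kappa$ must be for this to happen; see
\cite{HG} for a study of this threshold near a uniform equilibrium. A global
obstruction was found by Aminzare and Sontag \cite{AS}. They proved that the
$L^p$ distance between two solutions grows at most like $e^{M[F]t}$, where
$M[F]$ is the logarithmic Lipschitz constant of $F$, provided that the norm on
$\R^n$ is a diagonally weighted $L^p$ norm. Their theorem gives no information,
for any $\kappa>1$, about reactions that contract only in other norms.

Here we extend that theorem to a much larger class of norms. Let $L[\cdot]$
denote the Lipschitz constant, and put
\[
M_\sigma[F]=\inf_{h>0}\frac{\sigma L[I+hF]-1}{h},\qquad
\gamma_m=\frac{(m/2e)^{m/2}}{\Gamma(m/2)} .
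\]
Then $M_1[F]=M[F]$, and $\gamma_1\approx0.242$, $\gamma_2\approx0.368$,
$\gamma_3\approx0.463$. For an absolute norm that is $p$-convex and
$q$-concave, and for $p\le r\le q$, Theorem~\ref{main} states that
\begin{equation}\label{est}
\nr{u(t)-v(t)}\;\le\;\sigma\,e^{M_\sigma[F]\,t}\,\nr{u(0)-v(0)} ,
\end{equation}
with $\sigma=\nu^{1/p-1/q}$ on every domain and
$\sigma=(1+\gamma_m\log\kappa)^{1/p-1/q}$ on convex domains. The case $p=q$ is
the theorem of \cite{AS}. At the other end, $p=1$ and $q=\infty$, every
orthant-monotonic norm is allowed. There we show that the rate is the best one
that follows from a bound on $L[I+hF]$ at a given $h$, if the norm and $n$ are
unrestricted (Theorem~\ref{opt}). In particular, on any convex domain, the
class of reactions $F=-I+G$ with $L[G]\le\ell<1$ in an orthant-monotonic norm
has the exact contraction threshold
\[
\kappa_*=\exp\Big(\frac{1-\ell}{\ell\,\gamma_m}\Big).
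\]
For $\ell=1/2$ this is about $62$, $15$ and $8.7$ in one, two and three
dimensions. We also treat arbitrary norms, and cross-diffusion, when $D$ is
close enough to a multiple of the identity (Theorem~\ref{anynorm}).

The closest work besides \cite{AS} is that of Aminzare \cite{Am}, which builds
on \cite{Arcak} and allows Euclidean norms $(x^TPx)^{1/2}$ with $PD+DP>0$, and
that of Ofir and Margaliot \cite{OM1,OM2}. Following Wang and Li \cite{WL},
they study the norms for which subtracting a nonnegative diagonal matrix never
increases the matrix measure, and prove that these are exactly the
orthant-monotonic ones. This excludes Turing instabilities of the
linearization at a uniform equilibrium, but it does not compare nonuniform
solutions of the nonlinear PDE. Other developments use Laplacian eigenvalues to
obtain spatial uniformity \cite{Arcak,AS16,CJB}, or treat heterogeneous media
\cite{BSD}. Sharp constants in maximum norm estimates for linear parabolic
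systems are studied in \cite{KM}. Our upper bounds come from heat kernels
instead of the dissipativity arguments of \cite{AS,Am}, which is why they can
accommodate an overshoot $\sigma>1$.

\section{Logarithmic Lipschitz constants and norms}

Throughout, $\|\cdot\|$ is a norm on $\R^n$, and also the induced matrix norm.
Absolute values and powers of vectors are taken entrywise, and
$s_\pm=\max\{\pm s,0\}$.

\subsection{Constants with overshoot}

\begin{definition}
Let $V\subseteq\R^n$, let $f\colon V\to\R^n$ be Lipschitz, and let
$\sigma\ge1$. Define
\[
L[f]=\sup_{x\ne y}\frac{\|f(x)-f(y)\|}{\|x-y\|},\quad
M[f]=\lim_{h\to0^+}\frac{L[I+hf]-1}{h},\quad
M_\sigma[f]=\inf_{h>0}\frac{\sigma L[I+hf]-1}{h}.
\]
\end{definition}

The constant $M[f]$ is classical \cite{Sod}. For a matrix $A$ it is the matrix
measure $\mu(A)$. Bounds on $L[I+hf]$ at a fixed $h$ are the circle conditions
of numerical analysis \cite{Spijker}.

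\begin{lemma}\label{Msigma}
$M_1[f]=M[f]$, and $M_\sigma[f]$ decreases to $M[f]$ as $\sigma$ decreases
to $1$.
\end{lemma}

\begin{proof}
The function $h\mapsto L[I+hf]$ is convex and equals $1$ at $h=0$, so its
difference quotient at $0$ is nondecreasing in $h$. This gives the first claim.
The second follows by exchanging the infima over $\sigma>1$ and $h>0$.
\end{proof}

\subsection{Classes of norms}

A norm is \emph{orthant-monotonic} if $\|x\|\le\|y\|$ whenever $x_iy_i\ge0$ and
$|x_i|\le|y_i|$ for all $i$. For such a norm,
\begin{equation}\label{diag}
\|\diag(\lambda_1,\dots,\lambda_n)\|=\max_i\lambda_i
\qquad\text{if all }\lambda_i\ge0 .
\end{equation}
A norm is \emph{absolute} if $\|x\|$ depends only on $|x|$. Absolute norms are
orthant-monotonic. An absolute norm is \emph{$p$-convex} if
\[
\big\|(|x|^p+|y|^p)^{1/p}\big\|\le(\|x\|^p+\|y\|^p)^{1/p}
\qquad\text{for all }x,y,
\]
and \emph{$p$-concave} if the reverse inequality holds, with maxima when
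$p=\infty$. The dual of an $s$-concave norm is $s'$-convex, where
$1/s+1/s'=1$ \cite[Proposition~1.d.4]{LT}.

\begin{definition}
Let $1\le p\le q\le\infty$. A norm \emph{has exponents $(p,q)$} if it is
absolute, $p$-convex and $q$-concave. In addition, every orthant-monotonic norm
is said to have exponents $(1,\infty)$.
\end{definition}

The weighted norm $\|x\|_{p,Q}=\|Qx\|_p$, with $Q$ positive diagonal, has
exponents $(p,p)$. A maximum of $L^p$ norms of blocks of coordinates has
exponents $(p,\infty)$.

\section{Heat kernels and $L^r$ norms}

For $f\colon\Omega\to\R^n$, let $\nr{f}$ be the $L^r(\Omega)$ norm of
$\omega\mapsto\|f(\omega)\|$. We use the same symbol for operator norms. We
shall need Schur's test in the following form. If the matrix kernel of an
integral operator is bounded in norm by a symmetric function $k(\omega,\eta)$
with $\sup_\omega\int k(\omega,\eta)\,d\eta\le\Sigma$, then the operator has
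norm at most $\Sigma$ on every $L^r$, $1\le r\le\infty$.

\begin{lemma}\label{lattice}
Let $T_1,\dots,T_n$ be integral operators with symmetric kernels $k_i\ge0$ such
that $\int k_i(\omega,\eta)\,d\eta=1$. Put $Tf=(T_1f_1,\dots,T_nf_n)$ and
$\Sigma=\sup_\omega\int\max_ik_i(\omega,\eta)\,d\eta$. If the norm has
exponents $(p,q)$ and $p\le r\le q$, then $\nr{T}\le\Sigma^{1/p-1/q}$.
\end{lemma}

\begin{proof}
{\bf Case 1.} $p=1$, $q=\infty$. Apply \eqref{diag} and Schur's test.

{\bf Case 2.} $p>1$, $q=\infty$. If $p=\infty$, then $r=\infty$ and
$\|x\|=\max_i|x_i|\,\|e_i\|$, so $\nr{T}\le1$ because each $T_i$ is a
contraction of $L^\infty$. If $p<\infty$, then $p$-convexity shows that
$N(x)=\|\,|x|^{1/p}\|^p$ is an absolute norm. Write $L^s(N)$ for the spaces
built on $N$. Jensen's inequality gives $|Tf|^p\le T|f|^p$ entrywise, and hence
\begin{equation}\label{jensen}
\nr{T}\le\|T\|_{L^{r/p}(N)}^{1/p}.
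\end{equation}
By Case 1, the right side is at most $\Sigma^{1/p}$.

{\bf Case 3.} $q<\infty$. Inequality \eqref{jensen} still holds. Put $s=q/p$.
Applying $q$-concavity to $|x|^{1/p}$ and $|y|^{1/p}$ shows that $N$ is
$s$-concave, so its dual $N^*$ has exponents $(s',\infty)$. The kernels are
symmetric and $(r/p)'\ge s'$. By duality and the previous cases,
\[
\|T\|_{L^{r/p}(N)}=\|T\|_{L^{(r/p)'}(N^*)}\le\Sigma^{1/s'}=\Sigma^{1-p/q}.
\]
Insert this into \eqref{jensen}.
\end{proof}

Let $P_t=e^{t\Delta}$ be the Neumann heat semigroup of $\Omega$. Its kernel
$H_t(\omega,\eta)$ is smooth, positive and symmetric on
$\bar\Omega\times\bar\Omega$ for $t>0$, and has integral $1$ in $\eta$.

\begin{lemma}\label{heat}
If $\Omega$ is convex, then for all $t>0$ and $\omega\in\bar\Omega$,
\[
\int_\Omega\big(t\,\partial_tH_t(\omega,\eta)\big)_+\,d\eta
=\int_\Omega\big(t\,\partial_tH_t(\omega,\eta)\big)_-\,d\eta\le\gamma_m .
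\]
\end{lemma}

The proof is given in the Appendix. The constant is that of the Gaussian kernel
$g_t(z)=(4\pi t)^{-m/2}e^{-|z|^2/4t}$, where $|z|$ is the Euclidean length in
$\R^m$. Indeed, put $a=m/2$, and let $X_b$ denote a random variable with the
Gamma density $y^{b-1}e^{-y}/\Gamma(b)$. Then
$t\,\partial_tg_t=(|z|^2/4t-a)g_t$, the variable $|z|^2/4t$ is distributed as
$X_a$ under $g_t$, and
\begin{equation}\label{gamma}
\E(X_a-a)_+=\E(a-X_a)_+=\frac1{\Gamma(a)}\int_0^a(y^ae^{-y})'\,dy=\gamma_m .
\end{equation}
Since $t\mapsto g_t(z)$ is unimodal, we have
$\max_{1\le t\le\kappa}g_t=g_1+\int_1^\kappa(\partial_tg_t)_+\,dt$. Therefore
\begin{equation}\label{shtarkov}
\int_{\R^m}\max_{1\le t\le\kappa}g_t(z)\,dz=1+\gamma_m\log\kappa .
\end{equation}
This integral is known in universal coding as the Shtarkov sum \cite{Sht} of
the Gaussian scale family.

\section{Main result}

We now turn to the problem
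\begin{equation}\label{pde}
u_t=F(u)+D\Delta u\ \text{ in }\Omega,\qquad
\frac{\partial u}{\partial\mathbf n}=0\ \text{ on }\partial\Omega .
\end{equation}

\begin{assumption}\label{as}
The data in \eqref{pde} satisfy:
\begin{itemize}
\item $\Omega\subset\R^m$ is a bounded domain with $C^\infty$ boundary;
\item $F\colon V\to\R^n$ is Lipschitz on a set $V\subseteq\R^n$;
\item $D$ is a real $n\times n$ matrix whose eigenvalues have positive real
parts.
\end{itemize}
\end{assumption}

\begin{definition}
A \emph{solution} is a continuous map $u\colon\bar\Omega\times[0,T)\to V$ that,
for $t>0$, is of class $C^{2,1}$ up to the boundary and satisfies \eqref{pde}.
We write $u(t)=u(\cdot,t)$. The system \emph{admits the rate $c$ in $L^r$} if
there is a constant $C$ such that
\[
\nr{u(t)-v(t)}\le Ce^{ct}\,\nr{u(0)-v(0)}
\]
for all solutions $u,v$, as long as both are defined. It is \emph{contracting}
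in $L^r$ if it admits a negative rate.
\end{definition}

As in \cite{AS}, the estimates apply to whatever solutions exist.

\begin{theorem}\label{main}
Suppose that Assumption~\ref{as} holds and $D$ is diagonal. Let the norm have
exponents $(p,q)$, and let $p\le r\le q$. Then any two solutions of \eqref{pde}
satisfy
\[
\nr{u(t)-v(t)}\le\sigma\,e^{M_\sigma[F]\,t}\,\nr{u(0)-v(0)},
\]
where one may take
\begin{enumerate}
\item $\sigma=\nu^{1/p-1/q}$, for every $\Omega$;
\item $\sigma=(1+\gamma_m\log\kappa)^{1/p-1/q}$, if $\Omega$ is convex.
\end{enumerate}
\end{theorem}

\begin{remark}
For the norm $\|\cdot\|_{p,Q}$ and $r=q=p$, part 1 has $\sigma=1$. By
Lemma~\ref{Msigma}, it is then the main theorem of \cite{AS}. The constant in
part 2 does not depend on $n$, or on the size or shape of the convex domain.
\end{remark}

Let $S(t)=e^{tD\Delta}$ be the semigroup on $L^2$ that sends $\psi\,x$ to
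$\psi\,e^{-\lambda tD}x$ whenever $x\in\R^n$ and $\psi$ is a Neumann
eigenfunction with $-\Delta\psi=\lambda\psi$. The next lemma is a nonlinear
form of Phillips' bounded perturbation estimate \cite{Ph}.

\begin{lemma}\label{duhamel}
Under Assumption~\ref{as}, if $\nr{S(t)}\le\sigma$ for all $t\ge0$, then
\eqref{est} holds.
\end{lemma}

\begin{proof}
Fix $h>0$. Put $\ell=L[I+hF]$, $w=u-v$ and $f=w+h(F(u)-F(v))$. Then
$\|f\|\le\ell\|w\|$ pointwise, and $w_t=D\Delta w-w/h+f/h$. By variation of
constants,
\[
e^{t/h}w(t)=S(t)w(0)+\frac1h\int_0^tS(t-s)\,e^{s/h}f(s)\,ds .
\]
So $y(t)=e^{t/h}\nr{w(t)}$ satisfies
$y(t)\le\sigma y(0)+(\sigma\ell/h)\int_0^ty$. Gronwall's inequality gives
$\nr{w(t)}\le\sigma e^{(\sigma\ell-1)t/h}\nr{w(0)}$. Take the infimum over $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $t>0$, the operator $S(t)$ has the form in Lemma~\ref{lattice}, with
$k_i=H_{d_it}$. Bounding the maximum of the $\nu$ distinct kernels by their sum
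gives $\Sigma\le\nu$. With $d=\min_id_i$, we also have
\[
\max_iH_{d_it}\le H_{dt}+\int_{dt}^{\kappa dt}(\partial_sH_s)_+\,ds .
\]
If $\Omega$ is convex, Lemma~\ref{heat} therefore gives
$\Sigma\le1+\gamma_m\log\kappa$. Both parts now follow from
Lemmas~\ref{lattice} and~\ref{duhamel}.
\end{proof}

The constant $M_\sigma[F]$ uses information about $I+hF$ at positive $h$. If
only $M[F]$ and a Lipschitz constant are known, the loss of rate is still at
most linear in $\log\kappa$.

\begin{theorem}\label{linear}
Suppose that Assumption~\ref{as} holds, $\Omega$ is convex, $D$ is diagonal,
$V$ is open and convex, $F$ is $C^1$, and the norm is orthant-monotonic. Put
$c=M[F]$, $L_0=L[F-cI]$ and $b=4e\gamma_m\log\kappa$. Then, for any two
solutions and $1\le r\le\infty$,
\[
\nr{u(t)-v(t)}\le e^{b}\,e^{(c+bL_0)t}\,\nr{u(0)-v(0)} .
\]
\end{theorem}

\begin{proof}
Let $d=\min_id_i$ and $\delta=2\gamma_m\log\kappa$. The kernel of $S(t)-P_{dt}$
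is the difference of the two nonnegative diagonal matrices with entries
$\int_{dt}^{d_it}(\partial_sH_s)_\pm\,ds$. By \eqref{diag}, its norm is at most
$\int_{dt}^{\kappa dt}|\partial_sH_s|\,ds$. Lemma~\ref{heat} and Schur's test
give $\nr{S(t)-P_{dt}}\le\delta$, and also $\nr{P_{dt}}\le1$.

The function $W=e^{-ct}(u-v)$ solves $W_t=D\Delta W+BW$, where
\[
B(\omega,t)=\int_0^1J_F\big(v+s(u-v)\big)\,ds-cI
\]
and $J_F$ is the Jacobian. We have $\|B\|\le L_0$. Since $M[F-cI]=0$, we also
have $\|I+hB\|\le L[I+h(F-cI)]=1+o(h)$. If $L_0=0$, then $B=0$ and the claim
follows from $\nr{S(t)}\le1+\delta$. So let $L_0>0$.

Let $U(t,s)$ be the evolution operator of this linear equation, and let
$U_0(t,s)$ be the one obtained by replacing $D$ with $dI$. The proof of
Lemma~\ref{duhamel}, with $\sigma=1$ and $h\to0$, gives $\nr{U_0(t,s)}\le1$.
Expand both operators by iterating variation of constants. The $j$th terms
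contain $j$ factors $B$ and $j+1$ semigroup factors, so they differ in norm by
at most $((1+\delta)^{j+1}-1)\,L_0^j(t-s)^j/j!$. For $t-s\le1/L_0$, it follows
that
\[
\nr{U(t,s)}\le1+(1+\delta)e^{1+\delta}-e\le1+e(e^{2\delta}-1)
\le e^{2e\delta}=e^b ,
\]
where the last inequality is Bernoulli's. Finally, $[0,t]$ splits into at most
$1+L_0t$ intervals of length at most $1/L_0$.
\end{proof}

The next result allows any norm, and $D$ need not be diagonal.

\begin{theorem}\label{anynorm}
Suppose that Assumption~\ref{as} holds, and let the norm be arbitrary. Assume
that either
\begin{enumerate}
\item $\Omega$ is convex, $1\le r\le\infty$ and $K=2\gamma_m$; or
\item $\Omega$ is arbitrary, $r=2$ and $K=\max\{2,\log n\}$.
\end{enumerate}
If $\varepsilon=\|D/d-I\|<1/(eK)$ for some $d>0$, then \eqref{est} holds with
$\sigma=1+\varepsilon K/(1-e\varepsilon K)$.
\end{theorem}

\begin{proof}
We first show that $\nr{t\Delta P_t}\le K$ for $t>0$.

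{\bf Case 1.} This follows from Lemma~\ref{heat} and Schur's test.

{\bf Case 2.} We use the argument behind Pisier's bound on the $K$-convexity
constant \cite[Chapter~2]{Pisier}. Let $f$ and $f^*$ be real unit vectors in
the $L^2$ spaces built on the norm and on its dual. The function
$\Phi(z)=\int_\Omega(f^*)^TP_zf$ is holomorphic for $\operatorname{Re}z>0$ and
continuous for $\operatorname{Re}z\ge0$. On the positive axis, $|\Phi|\le1$. By
John's theorem, the norm is within a factor $\sqrt n$ of a Euclidean norm, for
which $P_z$ is an $L^2$ contraction. Hence $|\Phi|\le\sqrt n$ everywhere. The
three lines theorem gives
\[
|\Phi(te^\zeta)|\le n^{|\operatorname{Im}\zeta|/\pi}
\qquad\text{for }|\operatorname{Im}\zeta|\le\pi/2 .
\]
Cauchy's estimate in the disc $|\zeta|<\pi/K$ yields
$|t\Phi'(t)|\le(K/\pi)n^{1/K}\le eK/\pi<K$.

In both cases, $(t\Delta)^jP_t=j^j\big((t/j)\Delta P_{t/j}\big)^j$ has norm at
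most $(jK)^j$. Also $j^j/j!\le e^{j-1}$ for $j\ge1$. Thus the series
\[
\sum_{j\ge0}\frac{(D/d-I)^j}{j!}\,(t\Delta)^jP_t
\]
converges on $L^r$, and on $L^2$, to an operator of norm at most $\sigma$. It
agrees with $S(t/d)$ on eigenfunctions, so it equals $S(t/d)$. Apply
Lemma~\ref{duhamel}.
\end{proof}

\section{Optimality}

\begin{theorem}\label{opt}
Let $\Omega\subset\R^m$ be any smooth bounded domain, and let $h,\ell>0$.
Consider either of the following situations:
\begin{enumerate}
\item $1\le p<\infty$, an integer $\nu\ge1$ is given, and $\sigma=\nu^{1/p}$;
\item $p=1$, a number $\kappa>1$ is given, and $\sigma=1+\gamma_m\log\kappa$.
\end{enumerate}
For every $c<(\sigma\ell-1)/h$ there exist $n$, an absolute norm on $\R^n$ with
exponents $(p,\infty)$, a $C^\infty$ map $F\colon\R^n\to\R^n$ with
$L[I+hF]\le\ell$, and a positive diagonal $D$, such that \eqref{pde} does not
admit the rate $c$ in any $L^r$. In situation 1, $D$ has $\nu$ distinct
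entries. In situation 2, the ratio of its extreme entries is at most $\kappa$.
\end{theorem}

The idea is to let the reaction forward a signal, always using the species
whose heat kernel is largest at the intended destination. Each destination has
its own block of species. The number of blocks does not affect the Lipschitz
constant, because the norm takes a maximum over blocks. A few additional
species record position and time, so that the reaction is autonomous.

\begin{proposition}\label{construction}
Let $\Omega,h,\ell$ be as in Theorem~\ref{opt}. Let $1\le p<\infty$ and
$\delta_1,\dots,\delta_\nu>0$, and put
\[
\sigma_*=\nu^{1/p-1}\int_{\R^m}\max_kg_{\delta_k}(z)\,dz .
\]
For every $c<(\sigma_*\ell-1)/h$ there exist $n$, a norm and $F$ as in
Theorem~\ref{opt}, and a diagonal $D$ whose entries take the values
$\delta_1,\dots,\delta_\nu$ up to a common positive factor, such that
\eqref{pde} does not admit the rate $c$ in any $L^r$.
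\end{proposition}

\begin{proof}
Rescaling time or dilating $\Omega$ multiplies $D$ by a constant, so we may
take $h=1$ and dilate $\Omega$ freely. Choose $\ell'<\ell$ and $\beta$ with
$\max\{0,c+1\}<\beta<\sigma_*\ell'$, and put $A=\ell'\nu^{1/p-1}$.

{\bf Step 1: choice of species.} By scaling,
$\int\max_kg_{\delta_ks}(z)\,dz$ does not depend on $s>0$. Hence
\[
A\int_0^\infty\!\!\int_{\R^m}e^{-\beta s}\max_kg_{\delta_ks}(z)\,dz\,ds
=\frac{\sigma_*\ell'}{\beta}>1 .
\]
Partition $\R^m\times(0,\infty)$ according to the first index that attains the
maximum, and approximate the parts from inside. This gives disjoint compact
sets $E_1,\dots,E_\nu$, radially symmetric in $z$, such that
\[
\Theta:=A\sum_k\iint_{E_k}e^{-\beta s}g_{\delta_ks}(z)\,dz\,ds>1 .
\]
For suitable positive $\epsilon_0,R_0,s_0,T$, choose smooth functions
$0\le\rho_k\le1$ with disjoint compact supports in $\{|z|<R_0,\ s_0<s<T\}$,
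such that $\rho_k=1$ on the $\epsilon_0$-neighborhood of $E_k$. Extend them
$T$-periodically in $s$.

Choose $R>R_0$ and $0<\alpha<1$ with $\alpha\Theta\cos^m(R_0/R)\ge1$. Let
$\mathcal C=[-\pi R/2,\pi R/2]^m$. Put $\varphi(\omega)=\prod_i\cos(\omega_i/R)$
on $\mathcal C$, and $\varphi=0$ elsewhere. Let $\omega\in\mathcal C$ and
$|z|<R_0$. The truncated cosine dominates the cosine on $[-3\pi/2,3\pi/2]$, so
the mean of its values at $(\omega_i\pm z_i)/R$ is at least
$\cos(\omega_i/R)\cos(z_i/R)\ge0$. Therefore the mean of $\varphi(\omega+z)$
over all sign changes of the coordinates of $z$ is at least
$\cos^m(R_0/R)\varphi(\omega)$. By the symmetry of the $E_k$,
\begin{equation}\label{gain}
\alpha A\sum_k\iint_{E_k}e^{-\beta s}g_{\delta_ks}(z)\,\varphi(\omega+z)\,dz\,ds
\ge\varphi(\omega),\qquad\omega\in\mathcal C .
\end{equation}

{\bf Step 2: a linear reaction.} Choose points
$(\omega^j,t^j)\in\mathcal C\times[0,T]$, $j=1,\dots,N$, and smooth functions
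$\chi_j(\omega,t)\ge0$, $T$-periodic in $t$, with the following properties:
$\chi_j$ vanishes outside the $\epsilon_0$-neighborhood of
$\{\omega^j\}\times(t^j+T\mathbb Z)$, and $\sum_j\chi_j\le1$ with equality on
$\mathcal C\times\R$. For $w=(w_{jk})\in\R^{N\nu}$, define
\[
\|w\|=\max_j\Big(\sum_k|w_{jk}|^p\Big)^{1/p},\qquad
\Lambda(\omega,t)w=\sum_j\chi_j(\omega,t)\sum_kw_{jk},
\]
\[
\big(B(\omega,t)w\big)_{jk}=A\,\rho_k(\omega-\omega^j,\,t^j-t)\,
\Lambda(\omega,t)w .
\]
H\"older's inequality gives $|\Lambda w|\le\nu^{1-1/p}\|w\|$. As the $\rho_k$
have disjoint supports, $\|B\|\le\ell'$. The matrix $B$ has nonnegative
entries, and it vanishes unless $\omega$ lies in the closed $R_0$-neighborhood
$\mathcal C'$ of $\mathcal C$. The species $w_{jk}$ is given the diffusion
coefficient $\delta_k$. Call the resulting diagonal matrix $D_0$.

{\bf Step 3: the domain.} Translate $\Omega$ so that it contains $0$. The
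gradients at $0$ of the Neumann eigenfunctions span $\R^m$, because the
eigenfunction expansion of any function in $C_c^\infty(\Omega)$ converges in
$C^1$. So there are eigenfunctions $\psi_1,\dots,\psi_m$, with
$-\Delta\psi_i=\lambda_i\psi_i$, such that $\Psi=(\psi_1,\dots,\psi_m)$ is a
diffeomorphism on an open neighborhood $O$ of $0$. After dilating $\Omega$,
$O$ and the $\psi_i$ by a large factor, we have $\mathcal C'\subset O$ and
\begin{equation}\label{lower}
H_{\delta_ks}(\omega,\eta)\ge\alpha\,g_{\delta_ks}(\eta-\omega)
\qquad\text{for }\omega,\eta\in\mathcal C',\ s_0\le s\le T,\ 1\le k\le\nu .
\end{equation}
To justify \eqref{lower}, note that $H_t$ dominates the Dirichlet heat kernel.
By the maximum principle, the latter is at least
$g_t(\eta-\omega)-\sup\{g_{t'}(\eta'-\omega):t'\le t,\ \eta'\in\partial\Omega\}$.
The supremum tends to $0$ under dilation, uniformly for
$\omega\in\mathcal C'$ and bounded $t$.

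Put $\tilde B(y,t)=B\big((\Psi|_O)^{-1}(y),t\big)$ for $y\in\Psi(O)$, and
$\tilde B=0$ for all other $y\in\R^m$. This function is smooth, $T$-periodic in
$t$, and compactly supported in $y$. The matrix
$\hat B(\omega,t)=\tilde B(\Psi(\omega),t)$ equals $B$ on $O$ and is
nonnegative everywhere. Thus $\hat B\ge B$ entrywise on $\bar\Omega$.

{\bf Step 4: growth.} Let $W$ solve $W_t=D_0\Delta W+\hat BW$ with Neumann
conditions and $W(0)\equiv\one$, the vector of ones. Since $\hat B\ge0$, we
have $W\ge\one$ entrywise. We claim that $f=\Lambda W\ge0$ satisfies
\begin{equation}\label{growth}
f(\omega,t)\ge e^{\beta(t-T)}\varphi(\omega)
\qquad\text{for all }\omega\in\bar\Omega,\ t\ge0 .
\end{equation}
This is clear for $t\le T$, and for $\omega\notin\mathcal C$. Suppose it holds
up to a time $t'\ge T$, and let $t'<t\le t'+s_0$ and $\omega\in\mathcal C$. If
$\chi_j(\omega,t)\ne0$ and $(z,s)\in E_k$, then
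$\rho_k(\omega+z-\omega^j,\,t^j-t+s)=1$. For such $j$, variation of constants
gives
\[
W_{jk}(\omega,t)\ge A\iint_{E_k}H_{\delta_ks}(\omega,\omega+z)\,
f(\omega+z,t-s)\,dz\,ds .
\]
Here $0<t-s<t'$, so \eqref{growth} applies under the integral. By \eqref{lower}
and \eqref{gain}, $\sum_kW_{jk}(\omega,t)\ge e^{\beta(t-T)}\varphi(\omega)$.
Multiplying by $\chi_j$ and summing over $j$ proves \eqref{growth} at time $t$.
The claim follows by induction.

{\bf Step 5: an autonomous reaction.} Add species $\xi_1,\dots,\xi_m,\tau$,
all with diffusion coefficient $\delta_1$. Use the norm
$\max\{\|w\|,|\xi_1|,\dots,|\xi_m|,|\tau|\}$, which is absolute and has
exponents $(p,\infty)$. Put $b_i=1+\delta_1\lambda_i$. Take a smooth
$\vartheta\colon\R\to[0,1]$ equal to $0$ for $\tau\le1$ and to $1$ for
$\tau\ge e^T$, and set
\[
\mathcal B(\xi,\tau)=\vartheta(\tau)\,
\tilde B\big((\xi_1\tau^{-b_1},\dots,\xi_m\tau^{-b_m}),\,-\log\tau\big),
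\]
with $\mathcal B=0$ for $\tau\le1$. Then $\mathcal B$ is smooth and
$\|\mathcal B\|\le\ell'$. On its support, $\tau\ge1$ and the quantities
$\xi_i\tau^{-b_i}$ are bounded. Hence its first derivatives are bounded, and it
has a finite Lipschitz constant $L_1$.

Let $\Pi$ apply to each entry of $w$ a smooth bounded $1$-Lipschitz function
that is the identity near $0$. Choose its bound so small that
$\ell'+L_1\sup_w\|\Pi(w)\|\le\ell$. Define
\[
F=-I+G,\qquad G(w,\xi,\tau)=\big(\mathcal B(\xi,\tau)\,\Pi(w),\,0,\,0\big).
\]
Then $F$ is smooth and $L[I+F]=L[G]\le\ell$.

Given an integer $J\ge1$, put $\tau=e^{(J+1)T-t}$ and
$\xi_i=\tau^{b_i}\psi_i(\omega)$. These functions solve their equations, and
$\mathcal B(\xi,\tau)=\hat B(\omega,t)$ for $0\le t\le JT$. So, if $\epsilon>0$
is small enough, both $u=(0,\xi,\tau)$ and $v=(\epsilon e^{-t}W,\xi,\tau)$
solve \eqref{pde} on $[0,JT]$. They extend to all $t\ge0$, as $F$ is globally
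Lipschitz. By \eqref{growth} and $\|W\|\ge\nu^{1/p-1}f$,
\[
\frac{\nr{u(JT)-v(JT)}}{\nr{u(0)-v(0)}}\ge c_0\,e^{(\beta-1)JT},
\]
with $c_0>0$ independent of $J$. Since $\beta-1>c$, the rate $c$ is not
admitted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{opt}]
By Proposition~\ref{construction}, it suffices to make $\sigma_*$ arbitrarily
close to $\sigma$. In situation 1, let all ratios $\delta_{k+1}/\delta_k$ tend
to infinity. The densities $g_{\delta_k}$ then concentrate on disjoint annuli,
so $\int\max_kg_{\delta_k}\to\nu$ and $\sigma_*\to\nu^{1/p}$. In situation 2,
let the $\delta_k$ run through increasing finite sets whose union is dense in
$[1,\kappa]$, and use monotone convergence and \eqref{shtarkov}.
\end{proof}

\begin{corollary}\label{threshold}
Let $\Omega\subset\R^m$ be smooth, bounded and convex. Let $0<\ell<1$ and
$\kappa_*=\exp\big((1-\ell)/(\ell\gamma_m)\big)$. Consider all systems
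$u_t=-u+G(u)+D\Delta u$, with any number of species, such that $L[G]\le\ell$ in
some orthant-monotonic norm and $D$ is positive diagonal with ratio at most
$\kappa$. If $\kappa<\kappa_*$, all of them are contracting in every $L^r$. If
$\kappa>\kappa_*$, one of them is not contracting in any $L^r$.
\end{corollary}

\begin{proof}
The number $(1+\gamma_m\log\kappa)\ell-1$ has the sign of $\kappa-\kappa_*$.
Apply Theorems~\ref{main} and~\ref{opt} with $h=1$.
\end{proof}

\begin{remark}
In the autonomous system of Step 5, every solution eventually tends to $0$.
What fails for $\kappa>\kappa_*$ is contraction: distances are amplified by
arbitrarily large factors. If the reaction may depend on position and,
periodically, on time, then Step 4 gives an exponentially growing solution.
We do not claim optimality for fixed $n$, for exponents $p<q<\infty$, for
part 2 of Theorem~\ref{main} when $p>1$, or for Theorems~\ref{linear}
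and~\ref{anynorm}.
\end{remark}

\section{Example}

Suppose that $n$ subunits are produced at rates $z_i(u)$, are degraded at rate
$\delta$, and are consumed together in the assembly of a complex at rate
$R(u)$:
\[
\partial_tu_i=z_i(u)-\delta u_i-R(u)+d_i\Delta u_i,\qquad V=[0,\infty)^n .
\]
Assume that $R$ and the $z_i$ are nondecreasing in each variable, and Lipschitz
for the maximum norm with constants $\alpha>0$ and $\beta<\delta$,
respectively. We use the orthant-monotonic norm
\[
\|y\|=\max_i(y_i)_++\max_i(y_i)_- ,
\]
which is the length of the smallest interval containing $0,y_1,\dots,y_n$. It
is dual to the maximum subset-sum norm, and contraction without diffusion
corresponds, by transposition, to a result on rank-one perturbations in
\cite{OM2}.

Let $y=u-v$, and let $[-a,b]$ be the interval just described. By monotonicity,
$z_i(u)-z_i(v)\in[-\beta a,\beta b]$, so $L[z]\le\beta$. Likewise,
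$\varrho=(R(u)-R(v))/\alpha$ lies in $[-a,b]$. The interval
$[-a-\varrho,b-\varrho]$ then contains $0$ and all entries of $y-\varrho\one$,
so $\|y-\varrho\one\|\le\|y\|$. For $h=1/(\alpha+\delta)$ we have
$I+hF=h(\alpha I-R\one+z)$, and hence $L[I+hF]\le h(\alpha+\beta)$. Therefore
$M_\sigma[F]\le\sigma(\alpha+\beta)-\alpha-\delta$. By Theorem~\ref{main}, the
system is contracting in every $L^r$, for all $n$ and on all smooth bounded
convex domains, whenever
\[
\gamma_m\log\kappa<\frac{\delta-\beta}{\alpha+\beta}.
\]
For $\alpha=2\delta$ and $\beta=\delta/4$, this allows $\kappa\le3.96$, $2.47$
and $2.05$ when $m=1$, $2$ and $3$.

With these values of $\alpha$ and $\beta$, the norms used in \cite{AS,Am}
cannot handle this class of models. Take $R=\alpha\min_ju_j$ and
$z_i=\beta\phi_i(\max_ju_j)$. Here the $\phi_i\ge0$ are continuous and
piecewise linear with slopes $0$ and $1$, chosen so that every
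$\zeta\in\{0,1\}^n$ is the vector of slopes on some interval in $(0,\infty)$.
Each matrix
\[
J=-\delta I-\alpha\one e_k^T+\beta\zeta e_j^T,\qquad j\ne k,\quad
\zeta\in\{0,1\}^n,
\]
is the Jacobian of $F$ on an open set, so $M[F]\ge\mu(J)$ in every norm.

First consider $\|\cdot\|_{p,Q}$ with $Q=\diag(q_1,\dots,q_n)$. Let $\zeta=0$,
let $q_k$ be the smallest weight, and let $y=\one-2e_k$. Then
$-\one e_k^Ty=\one$. The right derivative of $\log\|y+h\one\|_{p,Q}$ at $h=0$
is $1-2q_k^p/\sum_iq_i^p$ if $p<\infty$, and $1$ if $p=\infty$. Hence
$M[F]\ge\alpha(1-2/n)-\delta$, which is positive for $n\ge5$.

Next consider $\|x\|_P=(x^TPx)^{1/2}$ with $P$ positive definite, for which
$\mu(xy^T)=\frac12(\|x\|_P\|y\|_{P^{-1}}+y^Tx)$. Suppose that $M[F]\le0$.
Taking $\zeta=0$ gives
$\mu(\alpha\one e_k^T)=\mu(-\alpha\one e_k^T)+\alpha\le\delta+\alpha$. By
subadditivity, $\mu(\beta\zeta e_j^T)\le2\delta+\alpha$, and so
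$\|\zeta\|_P\|e_j\|_{P^{-1}}\le32$ for all $\zeta$ and $j$. Squaring and
averaging over $\zeta$ and $j$ gives
\[
1024\ge\frac{\tr P}{4}\cdot\frac{\tr P^{-1}}{n}\ge\frac n4 .
\]
Thus, for $n>4096$, we have $M[F]>0$ in every Euclidean norm as well.

\section{Diffusive interconnection of ODEs}

Let $\mathcal L$ be the Laplacian of a weighted undirected graph on $N$
vertices: a symmetric matrix with nonpositive off-diagonal entries and
$\mathcal L\one=0$. Consider the network
\begin{equation}\label{ode}
\dot u^j=F(u^j)-\sum_{l=1}^N\mathcal L_{jl}\,Du^l,\qquad u^j\in V,\quad
j=1,\dots,N,
\end{equation}
with $F$ and $D$ as in Assumption~\ref{as}. Define $\nr{\cdot}$ using counting
measure on the vertices.

\begin{theorem}
Part 1 of Theorem~\ref{main} and part 2 of Theorem~\ref{anynorm} hold for
\eqref{ode}, under the same hypotheses on the norm, $r$ and $D$, and with the
same constants. In particular, the constants do not depend on the graph.
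\end{theorem}

\begin{proof}
Put $P_t=e^{-t\mathcal L}$ and $S(t)=e^{-t\mathcal L\otimes D}$. The matrix
$P_t$ is symmetric and stochastic. Since $\mathcal L$ is positive semidefinite,
$P_z$ is a Euclidean contraction for $\operatorname{Re}z\ge0$. Apart from the
semigroup property and the eigenfunction expansion, these are the only facts
about the heat semigroup used in the proofs of those two statements.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma~\ref{heat}}

We use the inequality of Li and Yau \cite[Theorem~1.1]{LY}: a positive solution
$U$ of the Neumann heat equation on a smooth bounded convex domain in $\R^m$
satisfies
\[
\frac{|\nabla U|^2}{U^2}-\frac{U_t}{U}\le\frac{m}{2t}\qquad\text{for }t>0 .
\]
By itself, this gives the lemma with $m/2$ in place of $\gamma_m$. To obtain
$\gamma_m$ we compare with a one-dimensional diffusion by means of convex test
functions, in the spirit of Hajek \cite{Hajek}.

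\begin{proof}
The two integrals are equal because $\int\partial_tH_t\,d\eta=0$. Fix $\omega$
and $\epsilon>0$, and put
\[
a=m/2,\qquad U(\eta,t)=H_{t+\epsilon}(\omega,\eta),\qquad Y=a+tU_t/U .
\]
These functions are smooth on $\bar\Omega\times[0,\infty)$. We have $\int U=1$
and $Y\ge t|\nabla U|^2/U^2\ge0$.

{\em Claim 1.} For every smooth convex $\phi$ on $[0,\infty)$,
\[
t\,\frac{d}{dt}\int_\Omega\phi(Y)\,U\le
\int_\Omega\big(Y\phi''(Y)+(a-Y)\phi'(Y)\big)\,U .
\]

{\em Proof of Claim 1.} The function $Z=YU=aU+tU_t$ satisfies the Neumann
condition and $Z_t=\Delta Z+U_t$. Integration by parts gives
\[
\frac{d}{dt}\int\phi(Y)U=\int\big(\phi'Z_t+(\phi-Y\phi')U_t\big)
=-\int\phi''|\nabla Y|^2U+\int\phi'U_t .
\]
The last integral equals both $-\int\phi''\,\nabla Y\cdot\nabla U$ and
$t^{-1}\int(Y-a)\phi'U$. Write it as twice the first expression minus the
second. Then
\[
t\,\frac{d}{dt}\int\phi(Y)U
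=-t\int\phi''\big(|\nabla Y|^2U+2\nabla Y\cdot\nabla U\big)+\int(a-Y)\phi'U .
\]
Completing the square,
$-t\big(|\nabla Y|^2U+2\nabla Y\cdot\nabla U\big)\le t|\nabla U|^2/U\le YU$.

{\em Claim 2.} There is a smooth function $\psi(s,y)$ on
$(0,\infty)\times[0,\infty)$, convex in $y$, such that
$\psi_s=y\psi_{yy}+(a-y)\psi_y$. Locally uniformly in $y$, it tends to
$(a-y)_+$ as $s\to0$ and to $\gamma_m$ as $s\to\infty$.

{\em Proof of Claim 2.} We use the classical formula for the Laguerre
semigroup. Put
\[
c=1-e^{-s},\quad\lambda=\frac{1-c}{c},\quad b_j(s)=\E(a-cX_{a+j})_+,\quad
\pi_j=e^{-\lambda y}\frac{(\lambda y)^j}{j!},\quad
\psi=\sum_{j\ge0}\pi_jb_j .
\]
With $b_j^{(1)}=b_{j+1}-b_j$ and $b_j^{(2)}=b_{j+1}^{(1)}-b_j^{(1)}$, termwise
differentiation gives
\[
\psi_y=\lambda\sum_j\pi_jb_j^{(1)},\qquad
\psi_{yy}=\lambda^2\sum_j\pi_jb_j^{(2)} .
\]
The variables $X_{a+j}$ can be realized with independent, identically
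distributed, nonnegative increments. Any convex $\phi$ satisfies
$\phi(x+x_1+x_2)-\phi(x+x_1)-\phi(x+x_2)+\phi(x)\ge0$ for $x_1,x_2\ge0$. Hence
$b_j^{(2)}\ge0$, and $\psi$ is convex in $y$.

Differentiating the density of $cX_{a+j}$ gives
$\partial_sb_j=\lambda(a+j)b_j^{(1)}$. Also
$\partial_s\lambda=-\lambda(1+\lambda)$ and $j\pi_j=\lambda y\,\pi_{j-1}$.
Therefore
\[
\psi_s=-(1+\lambda)y\psi_y+a\psi_y
+\lambda^2y\sum_j\pi_j\big(b_j^{(1)}+b_j^{(2)}\big)
=y\psi_{yy}+(a-y)\psi_y .
\]
Finally, $\psi(s,y)$ is the expectation of the $1$-Lipschitz function
$(a-\cdot)_+$ at a random variable with mean $ca+(1-c)y$ and variance
$c^2a+2c(1-c)y$. This gives the limit as $s\to0$. As $s\to\infty$, we have
$c\to1$ and $\lambda\to0$, so $\psi\to\E(a-X_a)_+=\gamma_m$ by \eqref{gamma}.

\medskip
Now fix $t_1>0$. By the two claims, the function
\[
\Phi(t)=\int_\Omega\psi\big(\log(t_1/t),\,Y\big)\,U
\]
is nonincreasing on $(0,t_1)$. Since $Y$ is bounded on
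$\bar\Omega\times[0,t_1]$, it tends to $\gamma_m$ as $t\to0$, and to
$\int(a-Y)_+U=\int(t_1U_t(\cdot,t_1))_-$ as $t\to t_1$. Hence
\[
\int_\Omega\big(t_1\,\partial_tH_{t_1+\epsilon}(\omega,\eta)\big)_-\,d\eta
\le\gamma_m .
\]
Letting $\epsilon\to0$ completes the proof.
\end{proof}

\end{document}
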